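\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remm}{Remark}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\circ$\end{remm}}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\square$\medskip}
\newcommand\diag{{\rm diag}}
\newcommand\real{{\mathbb R}}
\newcommand\one{{\bf 1}}

\title{\bf Marx generators with tunable inductors:\\
complete energy transfer in time of order $n^{5/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a lossless $n$-stage Marx generator in which the designer selects
the inductors as well as the parasitic capacitors. We ask how fast it can
move all the stored energy to the load when the stage inductances and the
parasitic capacitances cannot go below given stray values. We prove that, for
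fixed stray values and fixed storage capacitance, the least transfer time is
of order $n^{5/4}$ as $n\to\infty$. With equal stage inductors, as in the
designs of Galeani, Henrion, Jacquemard and Zaccarian, it is at least of order
$n^2$. The construction rests on an existence theorem: if the components are
only required to be positive, complete transfer is possible with any
$n+1$ increasing harmonics that are odd, even, odd, and so on. No other parity
pattern has this property. In particular the lowest possible harmonics
$1,2,\ldots,n+1$ are feasible for every $n$. The proofs use the topological
degree, a sum rule for Jacobi matrices and the zeros of discrete Chebyshev
polynomials.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Marx generator charges $n$ storage capacitors in parallel and discharges
them in series, so as to multiply the charging voltage by $n$. In a compact
generator every stage also has a series inductance and a parasitic
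capacitance to ground. The discharge is then a transient of an $LC$ ladder,
and part of the energy is normally left behind. A suitable resonance brings
all of it to the load capacitor at one instant \cite{Buc10,Zac09}.

Galeani, Henrion, Jacquemard and Zaccarian \cite{GHJZ} reduced the selection
of the parasitic capacitors to a structured eigenvalue assignment. In their
circuit the stage inductors are equal, and the natural frequencies are a
fundamental and $n$ of its even harmonics. They treated the harmonics
$2,4,\ldots,2n$ symbolically for $n\le 6$ and numerically for $n=7,8$. For
general $n$, real solvability is an assumption of their methods. Their
designs also need very small parasitic capacitors: the proof of
\cite[Lemma 2]{GHJZ} shows that all of them together are smaller than one
storage capacitor.

This last fact suggests the question addressed here. A designer can add
capacitance or inductance to a stage, but cannot remove the stray amount
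imposed by its geometry. {\em If the stray values are fixed, how fast can a
long generator transfer all its energy?} We show that equal inductors force a
transfer time at least quadratic in $n$. However, nothing in the task
requires the inductors to be equal, and once they are released the optimal
order is $n^{5/4}$.

The closest earlier work outside Marx circuits concerns other transfer tasks
on a chain. The multiple resonance networks of de Queiroz \cite{deQ02} move
the energy of a single capacitor to another one, using integer frequencies
with odd differences. End-to-end transfer in mass-spring chains is treated
in \cite{Vai20}. For spin chains, Kay studied how to spread an excitation
from one site to a prescribed state, either by reversing the sign of one mode
\cite{Kay17a}, which is the analogue of \cite{GHJZ}, or of every other mode
\cite{Kay17b}. From \cite{Kay17b} we take the idea of deforming a
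mirror-symmetric chain with alternating signs. That paper solves special
targets analytically and general ones numerically. Here we need an existence
proof for all $n$, for a target that itself depends on the unknown
components, together with bounds on every component.

This paper makes three contributions. A) We give a necessary and sufficient
condition for complete transfer with arbitrary inductors. B) We prove that it
can be met for every sequence of harmonics with parities odd, even, odd, and
so on. C) We determine the order in $n$ of the least transfer time under
fixed stray values. The problem and the main results are stated in
Section~\ref{sec:design}. The two ingredients of the construction are
developed in Sections~\ref{sec:topological} and~\ref{sec:spectrum}, and the
theorems are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusions} lists some open questions.

{\bf Notation}: We set $N=n+1$ and
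$J=\diag(J_1,\ldots,J_N)=\diag(1,\ldots,1,n)$. The vectors $e_i$ form the
canonical basis of $\real^N$ and $\one$ is their sum. The Euclidean norm is
$\|\cdot\|$, while $|u|$ and inequalities between vectors are entrywise. The
symbol $\succeq$ is the semidefinite order. The letter $C$ denotes absolute
constants, which may change from line to line.

\section{Marx generator design with tunable inductors}
\label{sec:design}

\subsection{Circuit description and problem statement}

We use the ladder of \cite[Figure 1]{GHJZ}. Stage $i=1,\ldots,n$ has a series
branch, made of a storage capacitor $c$ and an inductor $\ell_i$, followed by
a parasitic capacitor $c_i$ to ground. The first series branch starts from
ground. The last parasitic capacitor feeds the load capacitor $c/n$ through
an inductor $\ell_N$. The circuit of \cite{GHJZ} is the case
$\ell_1=\cdots=\ell_n=\ell_N/n$.

At $t=0$ the storage capacitors have a common voltage $v_\circ\neq0$, and all
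other capacitor voltages and all currents are zero. We call {\em design} a
choice of positive $\ell_1,\ldots,\ell_N$, $c_1,\ldots,c_n$ and $T$ such that
at $t=T$ every current and every capacitor voltage vanishes, except the load
voltage.

\begin{problem}
\label{prob}
Given $n$, $c$, a stray inductance $\ell>0$ and a stray capacitance
$\kappa c>0$, find a design satisfying
\begin{equation}
\label{eq:floors}
\ell_i\geq\ell,\qquad c_i\geq\kappa c,\qquad i=1,\ldots,n,
\end{equation}
whose transfer time $T$ is as small as possible.
\end{problem}

\begin{remark}
There is nothing to gain from releasing the storage and load capacitors. The
parasitic capacitors start and end empty, so the same net charge crosses
every series branch. Hence the storage capacitors must be equal, and
conservation of energy then forces the load to be $c/n$.
\end{remark}

\subsection{Solution via alternating harmonics}

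The circuit has $N$ distinct positive natural frequencies. By
Lemma~\ref{lem:reson} below, in any design they are $\pi m_j/T$ for some
integers $0<m_1<\cdots<m_N$, which we call the {\em harmonics} of the design.
We say that they are {\em alternating} if $m_j\equiv j \pmod 2$ for all $j$.
Our first result does not involve the constraints (\ref{eq:floors}).

\begin{theorem}
\label{th:exist}
Let $n\geq1$ and $c,T>0$. Every alternating sequence $0<m_1<\cdots<m_N$ is
the sequence of harmonics of a design with transfer time $T$. For every other
pattern of $N$ parities, some increasing sequence of positive integers with
that pattern is not the sequence of harmonics of any design.
\end{theorem}

Thus the trivial bound $m_N\geq n+1$ is attained for every $n$. Equal stage
inductors require $m_N\geq2n$, see Remark~\ref{rem:equal}. The main result
solves Problem~\ref{prob} up to a factor independent of $n$.

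\begin{theorem}
\label{th:time}
There is an absolute constant $C$ such that the following statements hold for
all $n\geq1$ and all $c,\ell,\kappa>0$.
\begin{enumerate}
\item[(a)] There is a design satisfying (\ref{eq:floors}), with
$\ell_i\leq C\ell$ for $i=1,\ldots,n$, such that
$$T\leq C\max\{1,\kappa\}\,n^{5/4}\sqrt{\ell c}.$$
\item[(b)] If $n^{3/4}\geq101(1+32\kappa^{-2})$, every design satisfying
(\ref{eq:floors}) has
$$T\geq\frac{\kappa}{400}\,n^{5/4}\sqrt{\ell c}.$$
\item[(c)] Every design satisfying (\ref{eq:floors}) and
$\ell_1=\cdots=\ell_n$ has $T\geq\frac{\pi}{3}\kappa\,n^2\sqrt{\ell c}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent has a simple explanation. Lemma~\ref{lem:var} shows that, for
fixed $\kappa$, the numbers $1/\ell_1,\ldots,1/\ell_n$ have relative standard
deviation $O(n^{-1/2})$ in any design satisfying (\ref{eq:floors}). So the
ladder is nearly uniform, and its $j$-th lowest mode is detuned by at most
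about $j^2/n^2$, up to an error of order $n^{-1/2}$. Hence some $n^{3/4}$
frequencies share a window of width $n^{-1/2}$, while they must be $\pi/T$
apart. Item (a) says that this small permitted spread of the inductors is
enough to bring the time down from $n^2$ to $n^{5/4}$.
\end{remark}

\section{Topological solution}
\label{sec:topological}

In this section we solve the inverse eigenvalue problem behind
Theorem~\ref{th:exist}.

\subsection{Jacobi matrices}

By a Jacobi matrix we mean a real symmetric tridiagonal $N\times N$ matrix
with negative off-diagonal entries $-b_1,\ldots,-b_n$. We use the following
classical facts \cite{dBG78,Gla04}.
\begin{enumerate}
\item[(J1)] The eigenvalues $\lambda_1<\cdots<\lambda_N$ are simple. Denoting
unit eigenvectors by $\psi_j$, one can choose $\psi_1>0$. If $\lambda_1>0$,
the inverse matrix has positive entries.
\item[(J2)] The first and last entries of $\psi_j$ satisfy
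$$\psi_j(1)\psi_j(N)=(-1)^{j-1}\,b_1\cdots b_n
\prod_{k\neq j}|\lambda_j-\lambda_k|^{-1}.$$
\item[(J3)] Given the eigenvalues and a positive vector $w$ with
$\sum_jw_j=1$, there is exactly one Jacobi matrix $A(w)$ with
$\psi_j(N)^2=w_j$ for all $j$. It depends smoothly on $w$.
\end{enumerate}
Define
$$
\Gamma(\lambda)=\sum_{j}\prod_{k\neq j}|\lambda_j-\lambda_k|^{-1},\quad
w_j^\circ=\frac1{\Gamma(\lambda)}\prod_{k\neq j}|\lambda_j-\lambda_k|^{-1},
\quad \rho=\Gamma(\lambda)\,b_1\cdots b_n,
$$
so that $\psi_j(1)\psi_j(N)=(-1)^{j-1}\rho w_j^\circ$. The relations
$\sum_j\psi_j(1)\psi_j(N)=0$ and $\sum_j\psi_j(1)^2=1$ become
\begin{equation}
\label{eq:rho}
\sum_{j\ \rm odd}w_j^\circ=\sum_{j\ \rm even}w_j^\circ=\frac12,
\qquad
\frac1{\rho^2}=\sum_j\frac{(w_j^\circ)^2}{w_j}
=1+\sum_j\frac{(w_j-w_j^\circ)^2}{w_j}.
\end{equation}
Let $\Pi$ be the orthogonal projector on the span of
$\psi_1,\psi_3,\ldots$. For a positive definite Jacobi matrix $A$ we also get
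\begin{equation}
\label{eq:corner}
e_1^T\Pi e_N=\frac\rho2,\qquad
e_1^TA^{-1}\Pi e_N=\rho\sum_{j\ \rm odd}\frac{w_j^\circ}{\lambda_j}.
\end{equation}
The weights $w^\circ$ are those of the mirror-symmetric Jacobi matrix
\cite{dBG78}. The identities for $\rho^{-2}$ and $e_1^T\Pi e_N$ appear, in
other notation, in \cite[Sections 2 and 3]{Kay17b}.

\subsection{A homotopy from the mirror-symmetric matrix}

\begin{proposition}
\label{prop:degree}
For any $0<\lambda_1<\cdots<\lambda_N$ there are a Jacobi matrix $A$ with
these eigenvalues and a vector $h>0$ such that
\begin{equation}
\label{eq:inverse}
h_i(Ah)_i=J_i\quad(i=1,\ldots,N),\qquad Ah=\frac{2n}{h_N}\,\Pi e_N .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal W$ be the set of vectors $w>0$ whose odd-indexed entries and
even-indexed entries both sum to $1/2$. It is a bounded open subset of an
affine space of dimension $n-1$, and it contains $w^\circ$. For
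$w\in\mathcal W$ put
$$A=A(w),\qquad u=\Pi e_N,\qquad y=A^{-1}|u|.$$
Since $\Pi$ is a fixed polynomial in $A$, the vector $u$ is smooth in $w$.
Moreover $\|u\|^2=u_N=1/2$ and $u_1=\rho/2>0$. The vector $y$ is continuous
in $w$, and positive by (J1). For $\theta\in[0,1]$ define
$G_\theta:\mathcal W\to\real^{n-1}$ by
$$
G_\theta(w)=\Big(u_i-\theta\,\frac{y_N}{2n\,y_i}\Big)_{i=2,\ldots,n}.
$$
We claim that $G_1$ has a zero. For $n=1$ there is no equation and
$\mathcal W=\{w^\circ\}$, so the degree argument below is not needed.

{\em The zeros stay in a compact set.} Let $G_\theta(w)=0$. Then $u\geq0$, so
$y=A^{-1}u$ and $u^Ty=e_N^TA^{-1}\Pi e_N=y_N$. Subtracting the terms
$i=2,\ldots,N$ of this scalar product leaves
\begin{equation}
\label{eq:first}
u_1y_1=\frac{y_N}{2}\Big(1-\theta\,\frac{n-1}{n}\Big)\geq\frac{y_N}{2n}.
\end{equation}
Since $y_N=u^TA^{-1}u\geq1/(2\lambda_N)$ and $y_1\leq1/\lambda_1$, we obtain
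\begin{equation}
\label{eq:u1}
u_1\geq\frac{\lambda_1}{4n\lambda_N}.
\end{equation}
By (\ref{eq:rho}) we have $w_j\geq\rho^2(w_j^\circ)^2=4u_1^2(w_j^\circ)^2$.
So there is $\varepsilon>0$ such that all zeros of all the maps $G_\theta$ lie
in the open set $\Omega=\{w\in\mathcal W:\min_jw_j>\varepsilon\}$, whose
closure is a compact subset of $\mathcal W$.

{\em The degree is $\pm1$.} For every $w\in\mathcal W$, (\ref{eq:rho}) gives
$$
\|G_0(w)\|^2=\|u\|^2-u_N^2-u_1^2=\frac{1-\rho^2}{4}
=\frac{\rho^2}{4}\sum_j\frac{(w_j-w_j^\circ)^2}{w_j}
\geq\frac{\rho^2}{4}\|w-w^\circ\|^2 .
$$
Hence $w^\circ$ is the only zero of $G_0$. Since $\rho=1$ there, the
derivative of $G_0$ at $w^\circ$ is injective, and therefore invertible. The
Brouwer degree of $G_0$ on $\Omega$ is thus $\pm1$. By homotopy invariance
\cite[Chapter 1]{Dei85}, $G_1$ has a zero.

At this zero, the equations and (\ref{eq:first}) give
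$y_i(Ay)_i=y_iu_i=J_iy_N/(2n)$ for all $i$. So $h=\sqrt{2n/y_N}\,y$ satisfies
the first condition in (\ref{eq:inverse}). The vector $Ah$ is a multiple of
$u$ with last entry $n/h_N$, which is the second condition.
\end{proof}

\subsection{A numerical example}

For $n=2$ the equation $G_1=0$ is scalar. Table~\ref{tab} shows the design
obtained from $\lambda=(1,4,9)$ by the conversion of
Section~\ref{sec:proof1}, next to the two designs of \cite[Table 1]{GHJZ}.
No proof depends on these rounded values.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{|c|ccc|cc|}
\hline
harmonics & $\ell_1/\ell$ & $\ell_2/\ell$ & $\ell_3/\ell$ & $c_1/c$ & $c_2/c$\\
\hline
$1,2,3$ & $0.6667$ & $1.4612$ & $1.8312$ & $0.3262$ & $0.3055$\\
\hline
$1,2,4$ & $1$ & $1$ & $2$ & $0.3755$ & $0.1184$\\
$1,2,4$ & $1$ & $1$ & $2$ & $0.1578$ & $0.2816$\\
\hline
\end{tabular}
\end{center}
\caption{Two-stage designs with $T=\pi\sqrt{\ell c}$. Here $\ell$ is only a
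reference value, and (\ref{eq:floors}) is not imposed.}
\label{tab}
\end{table}

\section{Selection of the spectrum}
\label{sec:spectrum}

The degree argument says little about the size of the components. We will
control them through the quantity
$$
Z(x)=\sum_{j=1}^Nx_j^2-2n+4\log\Gamma(x),\qquad x_1<\cdots<x_N .
$$
Indeed, a Jacobi matrix with eigenvalues $x_j$ and diagonal entries $a_i$
satisfies $\sum a_i^2+2\sum b_i^2=\sum x_j^2$, and therefore
\begin{equation}
\label{eq:sumrule}
\sum_{i=1}^Na_i^2+2\sum_{i=1}^n\big(b_i^2-1-2\log b_i\big)=Z(x)-4\log\rho .
\end{equation}
This is an elementary finite analogue of the sum rule of Killip and Simon
\cite{KS03}. We need a spectrum for which $Z$ is bounded, and stays bounded
when the eigenvalues are rounded to a grid of mesh about $n^{-5/4}$.

\subsection{Discrete Chebyshev polynomials}

Let
$$M=\lceil10n^{5/4}\rceil,\qquad\tau(t)=\frac{4t+2}{M}-2 .$$
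The points $\tau(0),\ldots,\tau(M-1)$ are the midpoints of $M$ equal cells of
$[-2,2]$. Let $Q$ be the orthogonal polynomial of degree $N$ for the uniform
measure on $\{0,\ldots,M-1\}$. It is a Hahn polynomial with both parameters
zero, and it has the following standard properties, see
\cite[Section 9.5]{KLS10} and \cite[Section 2.8 and Chapter 3]{Sze75}.
\begin{enumerate}
\item[(Q1)] Its zeros $\xi_1<\cdots<\xi_N$ are simple and lie in $(0,M-1)$.
There is an integer strictly between any two of them.
\item[(Q2)] With $p(t)=t(M-t)$, for all real $t$,
$$p(t+1)\big(Q(t)-Q(t+1)\big)+p(t)\big(Q(t)-Q(t-1)\big)=N(N+1)Q(t).$$
\item[(Q3)] The numbers $\hat x_j=\tau(\xi_j)$ are the eigenvalues of the
Jacobi matrix with zero diagonal and
$$\hat b_i^2=\frac{4i^2}{4i^2-1}\Big(1-\frac{i^2}{M^2}\Big),
\qquad i=1,\ldots,n .$$
If $\hat\psi_j$ are its unit eigenvectors and $\gamma_j=\hat\psi_j(1)^2$,
then the Gauss formula
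$\sum_j\gamma_j\hat x_j^k=\frac1M\sum_{t=0}^{M-1}\tau(t)^k$ holds for
$0\leq k\leq2n+1$.
\end{enumerate}
The effect of rounding is governed by the sums
$S_j=\sum_{k\neq j}|\xi_j-\xi_k|^{-1}$. The first assertion below is known
\cite{Lev67}, and we include its short proof.

\begin{lemma}
\label{lem:zeros}
We have $\xi_{j+1}-\xi_j>1$ for all $j$, and
$\sum_j\gamma_j\exp(S_j/8)\leq C$.
\end{lemma}

\begin{proof}
{\em All gaps exceed one.} Otherwise, let $j$ be the first index with
$\xi_{j+1}\leq\xi_j+1$. Then $Q$ has no zero in $[\xi_j-1,\xi_j)$. By (Q2) at
$t=\xi_j$, the values $Q(\xi_j\pm1)$ are nonzero and have opposite signs. So
$[\xi_j,\xi_j+1)$ contains an odd number of zeros, hence at least three. By
(Q1) it contains two integers, which is impossible. It follows that
\begin{equation}
\label{eq:Sall}
S_j\leq2(1+\log n)\quad\mbox{for all }j.
\end{equation}

{\em The inner gaps are large.} Suppose that
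$n\leq\xi_j<\xi_{j+1}\leq M-1-n$, and let $k+1,\ldots,k+r$ be the integers
strictly between these zeros. We may assume that $Q$ is positive on them.
Then $Q(k)\leq0$ and $Q(k+r+1)\leq0$ by the first step. Let $g$ equal $Q$ on
these $r$ integers and vanish on the others. At $t=k+1,\ldots,k+r$, the
function $g$ satisfies (Q2) with $\leq$ in place of equality. Multiplying by
$g(t)$ and summing gives
$$
\sum_{t=k+1}^{k+r+1}p(t)\big(g(t)-g(t-1)\big)^2\leq N(N+1)\sum_tg(t)^2 .
$$
On this range $p(t)\geq nM/2$. Also $N(N+1)\leq6n^2$, and
$\sum_tg(t)^2\leq r^2\sum_t(g(t)-g(t-1))^2$ by the Cauchy--Schwarz
inequality. Thus $r^2\geq M/(12n)$, and
$$\xi_{j+1}-\xi_j\geq\max\{1,r-1\}\geq r/2\geq n^{1/8}/3 .$$
Call $j$ {\em inner} if $2n\leq\xi_j\leq M-1-2n$. The zeros at distance more
than $n$ from $\xi_j$ contribute at most $1$ to $S_j$. Hence
\begin{equation}
\label{eq:Sinner}
S_j\leq1+6n^{-1/8}(1+\log n)\leq C\quad\mbox{for inner }j.
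\end{equation}

{\em The other zeros have little weight.} Let $k=\lfloor n^{1/4}\rfloor$. If
$j$ is not inner, then $|\hat x_j|/2\geq1-5n/M\geq1-1/(2k)$, so that
$(\hat x_j/2)^{2k}\geq1/4$. The midpoint rule underestimates the integral of
a convex function, so (Q3) gives
$$
\sum_{j\ \rm not\ inner}\gamma_j
\leq\frac4M\sum_{t=0}^{M-1}\Big(\frac{\tau(t)}2\Big)^{2k}
\leq\frac4{2k+1}\leq4n^{-1/4}.
$$
By (\ref{eq:Sall}) we have $\exp(S_j/8)\leq Cn^{1/4}$ for these indices.
Together with (\ref{eq:Sinner}) and $\sum_j\gamma_j=1$, this proves the
lemma.
\end{proof}

\subsection{Stability under rounding}

\begin{proposition}
\label{prop:spectrum}
There is an absolute constant $Z_0$ with the following property. If
$|t_j-\xi_j|\leq1/64$ for all $j$, then the numbers $x_j=\tau(t_j)$ are
strictly increasing, lie in $[-2,2]$ and satisfy $Z(x)\leq Z_0$.
\end{proposition}

\begin{proof}
The first two claims follow from (Q1) and Lemma~\ref{lem:zeros}. Since
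$1-s\geq\exp(-2s)$ on $[0,1/2]$, for $k\neq j$ we have
$$
|t_j-t_k|\geq|\xi_j-\xi_k|-\frac1{32}
\geq|\xi_j-\xi_k|\exp\Big(-\frac1{16|\xi_j-\xi_k|}\Big).
$$
By (J2), the Cauchy--Schwarz inequality and Lemma~\ref{lem:zeros},
$$
\hat b_1\cdots\hat b_n\,\Gamma(x)
\leq\sum_j|\hat\psi_j(1)\hat\psi_j(N)|\exp(S_j/16)
\leq\Big(\sum_j\gamma_j\exp(S_j/8)\Big)^{1/2}\leq C .
$$
Moreover $|x_j^2-\hat x_j^2|\leq1/(4M)$, so
$\sum x_j^2\leq2\sum\hat b_i^2+1$. Using $s-1-\log s\leq(s-1)^2$ for
$s\geq1/2$, we conclude that
$$
Z(x)\leq C+2\sum_{i=1}^n(\hat b_i^2-1)^2
\leq C+C\sum_{i=1}^n\Big(\frac1{i^4}+\frac{i^4}{M^4}\Big)
\leq C\Big(1+\frac{n^5}{M^4}\Big).
$$
This is bounded, by the choice of $M$.
\end{proof}

\section{Circuit equations and proofs}
\label{sec:proofs}

We first write the loop equations (Section~\ref{sec:model}) and characterize
complete transfer (Section~\ref{sec:reson}). The two theorems are then proved
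in Sections~\ref{sec:proof1}--\ref{sec:lower}.

\subsection{Circuit equations}
\label{sec:model}

From now on time is measured in units of $\sqrt{\ell c}$. For
Theorem~\ref{th:exist}, $\ell$ is an arbitrary reference value. Put
$L_i=\ell_i/\ell$, $f_i=c/c_i$, $L=\diag(L_1,\ldots,L_N)$ and
$F=\diag(f_1,\ldots,f_n)$. Define $\Sigma\in\real^{n\times N}$ by
$(\Sigma q)_i=q_i-q_{i+1}$.

Let $cv_\circ q_i(t)$ be the charge that has crossed the $i$-th inductor
towards the load. The storage voltages are $v_\circ(1-q_i)$, the parasitic
voltages are $v_\circ f_i(q_i-q_{i+1})$ and the load voltage is
$nv_\circ q_N$. Kirchhoff's voltage law gives
\begin{equation}
\label{eq:loop}
L\ddot q+Hq=J\one-ne_N,\qquad H=J+\Sigma^TF\Sigma,\qquad q(0)=\dot q(0)=0 .
\end{equation}
Complete transfer means $q(T)=\one$ and $\dot q(T)=0$. Multiplying $L$ by
$s>0$ and $T$ by $\sqrt s$ takes designs to designs. Define
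$$
A=L^{-1/2}HL^{-1/2},\qquad h=L^{1/2}\one,\qquad
V=\diag(V_1,\ldots,V_N)=JL^{-1},\qquad\beta=\frac n{h_N}.
$$
Then $A$ is a positive definite Jacobi matrix with off-diagonal entries
$-f_i/(h_ih_{i+1})$, and its eigenvalues $\lambda_j$ are the squared natural
frequencies. Since $\Sigma\one=0$,
\begin{equation}
\label{eq:AV}
A\succeq V,\qquad Ah=Vh=(1/h_1,\ldots,1/h_n,\beta)^T .
\end{equation}

\subsection{A necessary and sufficient resonance condition}
\label{sec:reson}

\begin{lemma}
\label{lem:reson}
Positive components and a time $T>0$ form a design if and only if all the
numbers $m_j=T\sqrt{\lambda_j}/\pi$ are integers and
\begin{equation}
\label{eq:reson}
Ah=2\beta Pe_N,
\end{equation}
where $P$ is the orthogonal projector on the span of the $\psi_j$ with $m_j$
odd. In every design $m_1$ is odd, $\|Pe_N\|^2=e_N^TPe_N=1/2$, and
\begin{equation}
\label{eq:mean}
\beta^2=nV_N=V_1+\cdots+V_n .
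\end{equation}
\end{lemma}

\begin{proof}
The solution of (\ref{eq:loop}) is $L^{1/2}q(t)=(I-\cos(t\sqrt A))z$, where
$z=h-\beta A^{-1}e_N$. So the transfer is complete if and only if, for all
$j$,
$$
(1-\cos\pi m_j)\,\psi_j^Tz=\psi_j^Th,\qquad(\sin\pi m_j)\,\psi_j^Tz=0 .
$$
If these hold and $\psi_j^Tz=0$, then $\psi_j^Th=0$ and hence $\psi_j(N)=0$,
contrary to (J2). So $m_j$ must be an integer. For even $m_j$ the first
equation reads $\psi_j^Th=0$, and for odd $m_j$ it reads
$\lambda_j\psi_j^Th=2\beta\psi_j(N)$. Together these are (\ref{eq:reson}).

Since $\psi_1^Th>0$, the integer $m_1$ is odd. The last entry of
(\ref{eq:reson}) gives $e_N^TPe_N=1/2$. Taking norms in (\ref{eq:reson}) and
using (\ref{eq:AV}) gives $V_1+\cdots+V_n+\beta^2=2\beta^2$. Finally
$\beta^2=n^2/L_N=nV_N$.
\end{proof}

\begin{remark}
\label{rem:equal}
By (\ref{eq:mean}), the load inductance of a design is $n$ times the harmonic
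mean of the stage inductances. If the latter are equal, then $V$ is scalar
and $h$ is a multiple of $\psi_1$. Condition (\ref{eq:reson}) then holds
exactly when $m_1$ is odd and all the other harmonics are even. The case
$m_1=1$ is the sufficient condition of \cite[Theorem 1]{GHJZ}.
\end{remark}

\subsection{Proof of Theorem~\ref{th:exist}}
\label{sec:proof1}

Given an alternating sequence, apply Proposition~\ref{prop:degree} with
$\lambda_j=(\pi m_j/T)^2$ and select
$$L_i=h_i^2,\qquad f_i=b_ih_ih_{i+1}.$$
The symmetric tridiagonal matrix $L^{1/2}AL^{1/2}$ has off-diagonal entries
$-f_i$ and row sums $J_i$, so it equals $H$. Thus $A$ and $h$ are those of
the selected circuit. Since $P=\Pi$, Lemma~\ref{lem:reson} shows that we have
a design.

For the second statement, consider any design and put $u=Pe_N$ and
$y=A^{-1}u=h/(2\beta)$. Then $u_1y_1=1/(4\beta^2)=y_N/(2n)$. As before,
$y_N=u^TA^{-1}u\geq1/(2\lambda_N)$ and $0<y_1\leq1/\lambda_1$. So
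(\ref{eq:u1}) holds whatever the parities are.

Let $\epsilon_1,\ldots,\epsilon_N\in\{0,1\}$ be a pattern other than
$1,0,1,\ldots$. Lemma~\ref{lem:reson} excludes $\epsilon_1=0$, so we may
assume that $\epsilon_k=\epsilon_{k+1}$ for some $k$. For a large integer
$\nu$ put
$$m_j=2\nu j+\epsilon_j\quad(j\neq k+1),\qquad m_{k+1}=m_k+2 .$$
Suppose that there are designs for infinitely many $\nu$, and scale them so
that $\lambda_j=(m_j/2\nu)^2$. Choose a continuous function $\chi$ equal to
$\epsilon_j$ near $j^2$ for each $j\neq k+1$. Then $P=\chi(A)$ for large
$\nu$. Along a subsequence, $A$ converges to a symmetric tridiagonal matrix
with the double eigenvalue $k^2$. By (J1) this limit has a zero off-diagonal
entry, so it is block diagonal. Hence $u_1=e_1^T\chi(A)e_N\to0$. This
contradicts (\ref{eq:u1}), because $\lambda_N/\lambda_1$ stays bounded.
\hfill$\square$

\subsection{Proof of Theorem~\ref{th:time}: the upper bound}
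\label{sec:upper}

The next lemma applies to every design with the stated spectrum, so it does
not matter which one the degree argument provides. The difficulty is that
$\rho$ is of order $n^{-1/2}$, so that (\ref{eq:sumrule}) contains a term of
order $\log n$. This term is absorbed by the weak coupling between the last
stage and the load.

\begin{lemma}
\label{lem:apriori}
There is an absolute constant $C_1$ with the following property. Let
$0<\delta\leq1/24$, and let $x_1<\cdots<x_N$ lie in $[-2,2]$ and satisfy
$Z(x)\leq Z_0$. Then every design with alternating harmonics and
$\lambda_j=1+\delta(x_j+2)$ satisfies
$$1/2\leq L_i\leq C_1,\qquad f_i\leq C_1\delta,\qquad i=1,\ldots,n .$$
\end{lemma}

\begin{proof}
Write $A=I+\delta Y$, so that $0\preceq Y\preceq4I$ and
$I\preceq A\preceq2I$. In this proof $a_i$ and $-b_i$ denote the entries of
the Jacobi matrix $Y-2I$. It has eigenvalues $x_j$, and the same eigenvectors
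and the same $\rho$ as $A$. Set
$$
s=\beta b_n,\qquad D=\sum_{i=1}^Na_i^2+2\sum_{i=1}^{n-1}(b_i-1)^2,\qquad
g=\one-e_N .
$$

{\em Preliminary bounds.} By (\ref{eq:AV}), $V_i\leq2$, so $L_i\geq1/2$.
Also $h_N^2\leq h^TAh=2n$, that is, $h_N\leq2\beta$. By (\ref{eq:reson}) and
(\ref{eq:corner}),
$$
L_1=\frac{h_1}{(Ah)_1}=2\sum_{j\ \rm odd}\frac{w_j^\circ}{\lambda_j}\leq1,
\qquad\rho=\frac{(Ah)_1}{\beta}=\frac1{\beta h_1}\geq\frac1\beta .
$$

{\em Bounding $D$ by $s$.} In (\ref{eq:sumrule}) use
$b_i^2-1-2\log b_i\geq(b_i-1)^2$ for $i<n$, and drop the term $b_n^2$. This
gives $D-2-4\log b_n\leq Z_0+4\log\beta$, that is,
\begin{equation}
\label{eq:Ds}
D\leq Z_0+2+4\log s .
\end{equation}

{\em Bounding $s$ by $D$.} We have
$$
Yg=\sum_{i=1}^na_ie_i+\sum_{i=1}^{n-1}(1-b_i)(e_i+e_{i+1})+e_1+e_n-b_ne_N ,
$$
and all $b_i\leq2$. Hence $\|Yg\|\leq\sqrt{3D}+4$.

Write $h=g+\zeta+h_Ne_N$, so that $\zeta_N=0$. For $i\leq n$, the equation
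$(Ah)_i=1/h_i$ reads $\zeta_i(1+1/h_i)=-\delta(Yh)_i$. Multiply by $\zeta_i$,
sum, and use $\zeta^TY\zeta\geq0$. We get
$\|\zeta\|^2\leq-\delta\zeta^TYg+\delta h_Nb_n\zeta_n$, whence
\begin{equation}
\label{eq:zeta}
\|\zeta\|\leq\delta\big(\|Yg\|+2s\big).
\end{equation}
The matrix $U=2P-I$ is orthogonal and commutes with $Y$. By (\ref{eq:AV}) and
(\ref{eq:reson}), $\beta Ue_N=(1/h_1,\ldots,1/h_n,0)^T$. This vector is
within $\sqrt2\,\|\zeta\|$ of $g$, because $h_i\geq1/\sqrt2$. Therefore
$$
s\leq\beta\|Ye_N\|=\|Y\beta Ue_N\|\leq\|Yg\|+6\|\zeta\|
\leq\tfrac54\|Yg\|+\tfrac12s ,
$$
and so $s\leq\frac52(\sqrt{3D}+4)$.

{\em Conclusion.} Substituting the last bound in (\ref{eq:Ds}) gives
$D\leq C$. Then $s\leq C$, and (\ref{eq:zeta}) gives $h_i\leq C$ for
$i\leq n$. Finally $f_i=\delta b_ih_ih_{i+1}\leq C\delta$ for $i<n$, and
$f_n=\delta b_nh_nh_N\leq2\delta sh_n\leq C\delta$.
\end{proof}

To prove item (a), take
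$$\delta=\min\Big\{\frac1{24},\frac1{C_1\kappa}\Big\},\qquad
T=\frac{64\pi M}{\delta}.$$
On $[-1/2,M-1/2]$ the function $\omega(t)=\sqrt{1+\delta(\tau(t)+2)}$ has
derivative at least $\delta/M$. It maps $[\xi_j-1/64,\xi_j+1/64]$ onto an
interval of length at least $\delta/(32M)=2\pi/T$. So there are $t_j$ with
$|t_j-\xi_j|\leq1/64$ and integers $m_j\equiv j\pmod2$ such that
$\omega(t_j)=\pi m_j/T$. These integers are positive and strictly increasing.

Theorem~\ref{th:exist} provides a design with these harmonics and transfer
time $T$. Its eigenvalues are $\lambda_j=1+\delta(\tau(t_j)+2)$. By
Proposition~\ref{prop:spectrum} and Lemma~\ref{lem:apriori}, it has
$f_i\leq1/\kappa$ and $1/2\leq L_i\leq C_1$ for $i\leq n$. Doubling all the
inductances gives a design satisfying (\ref{eq:floors}), with transfer time
$\sqrt2\,T\leq C\max\{1,\kappa\}n^{5/4}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:time}: the lower bounds}
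\label{sec:lower}

The last parasitic capacitor alone limits the spread of all the inductors.

\begin{lemma}
\label{lem:var}
Every design satisfies $\sum_{i=1}^n(V_i-V_N)^2\leq4f_n^2V_N^2$.
\end{lemma}

\begin{proof}
Let $a=A_{NN}$, so that $(A-aI)e_N=-b_ne_n$ with $b_n^2=f_n^2/(L_nL_N)$.
Consider $g=(A-aI)h$. By (\ref{eq:reson}), $g=-2\beta b_nA^{-1}Pe_n$. Since
$PA^{-1}P\preceq A^{-1}\preceq V^{-1}$,
$$g^TAg\leq4\beta^2b_n^2L_n=4f_n^2V_N^2 .$$
On the other hand $g=(V-aI)h$ by (\ref{eq:AV}), so
$$g^TAg\geq g^TVg\geq\sum_{i=1}^n(V_i-a)^2\geq\sum_{i=1}^n(V_i-V_N)^2 .$$
The last step holds because $V_N$ is the mean of $V_1,\ldots,V_n$, by
(\ref{eq:mean}).
\end{proof}

Consider a design satisfying (\ref{eq:floors}). By (\ref{eq:mean}),
$V_N\leq1$. Multiplying $L$ by $V_N$ does not increase the transfer time, so
for items (b) and (c) we may assume that $V_N=1$. From here on we use only
the constraints $f_i\leq1/\kappa$.

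\medskip
\noindent{\em Item (c).} Here $L=J$ and
$A=I+J^{-1/2}\Sigma^TF\Sigma J^{-1/2}$. So $\lambda_1=1$, and $\lambda_2-1$
is the least eigenvalue of $F^{1/2}BF^{1/2}$, where $B=\Sigma J^{-1}\Sigma^T$
is the matrix of \cite{GHJZ}. For $r=(1,2,\ldots,n)^T$ we have $r^TBr=2n$ and
$r^TF^{-1}r\geq\kappa n^3/3$. Hence
$$\frac\pi T\leq\sqrt{\lambda_2}-1\leq\frac{\lambda_2-1}2
\leq\frac3{\kappa n^2}.$$

\noindent{\em Item (b).} We show that many eigenvalues of $A$ are close to
$1$.

{\em Removing exceptional stages.} By Lemma~\ref{lem:var}, at most
$16/\kappa^2$ indices have $|V_i-1|>1/2$. Replace $L_i$ by $1$ at these
indices, and denote the resulting objects by
$\tilde L,\tilde A,\tilde V,\tilde h$. The position of the eigenvalues of $A$
relative to a number $\lambda$ is given by the inertia of $H-\lambda L$. So
the numbers of eigenvalues of $A$ and of $\tilde A$ in any interval differ by
at most $32/\kappa^2$. Moreover $\tilde V_N=1$, and
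\begin{equation}
\label{eq:tilde}
2/3\leq\tilde L_i\leq2\quad(i\leq n),\qquad
\|(\tilde V-I)\tilde h\|^2\leq8/\kappa^2 .
\end{equation}
Put $\Delta=\tilde A-\tilde V=\tilde L^{-1/2}\Sigma^TF\Sigma\tilde L^{-1/2}$.
This is a positive semidefinite Jacobi matrix with $\Delta\tilde h=0$.

{\em Slowly varying vectors.} Let $d=\lceil n^{1/4}\rceil$ and
$K=\lfloor n/(2d)\rfloor$. Under the assumption on $n$ we have $n\geq2d$, so
$K\geq n/(4d)\geq n^{3/4}/8$. For $k=1,\ldots,K$ define
$$
\phi_k(i)=\tilde h_i\max\Big\{0,\,1-\frac{|i-(2k-1)d|}{d}\Big\}.
$$
These vectors have disjoint, nonadjacent supports in $\{1,\ldots,n-1\}$. They
are therefore orthogonal, both for the usual scalar product and for the form
of $\Delta$. They satisfy
$$
\|\phi_k\|^2\geq\frac23\cdot\frac{2d^2+1}{3d}\geq\frac{4d}9,\qquad
\phi_k^T\Delta\phi_k\leq\frac2{\kappa d}.
$$
On their span $E$ we thus have $g^T\Delta g\leq\eta\|g\|^2$, where
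$\eta=9/(2\kappa d^2)$.

{\em Smoothing.} Let $R=(I+\Delta/\eta)^{-1}$. For $g\in E$ we have
$g^TR^{-1}g\leq2\|g\|^2$, hence $g^TRg\geq\|g\|^2/2$ by the Cauchy--Schwarz
inequality. Also $\Delta R=\eta(I-R)$ and $0\preceq R\preceq I$. Therefore
\begin{equation}
\label{eq:R}
\|Rg\|\geq\|g\|/2,\qquad\|\Delta Rg\|\leq\eta\|g\|,\qquad g\in E .
\end{equation}
By (J1) the entries of $R$ are positive, and $R\tilde h=\tilde h$. So
$R\phi_k\geq0$ and $\sum_kR\phi_k\leq\tilde h$. With (\ref{eq:tilde}) this
gives
$$
\sum_{k=1}^K\frac{\|(\tilde V-I)R\phi_k\|^2}{\|\phi_k\|^2}
\leq\frac9{4d}\,\|(\tilde V-I)\tilde h\|^2\leq\frac{18}{\kappa^2d}.
$$
The left side is the trace of the quadratic form $\|(\tilde V-I)Rg\|^2$ on
$E$. At least $K/2$ eigenvalues of this form are therefore at most
$36/(\kappa^2dK)\leq144/(\kappa^2n)$. Let $E'$ be the span of the
corresponding eigenvectors. For $g\in E'$, (\ref{eq:R}) yields
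$$
\|(\tilde A-I)Rg\|\leq\Big(\eta+\frac{12}{\kappa\sqrt n}\Big)\|g\|
\leq\frac{33}{\kappa\sqrt n}\,\|Rg\| .
$$

{\em Counting.} Apply the min-max principle to $(\tilde A-I)^2$ on the
subspace $RE'$. It shows that $\tilde A$ has at least $K/2$ eigenvalues
within $33/(\kappa\sqrt n)$ of $1$. So $A$ has at least
$n^{3/4}/16-32/\kappa^2$ such eigenvalues. Their square roots lie in an
interval of length $66/(\kappa\sqrt n)$, and by Lemma~\ref{lem:reson} they
are at least $\pi/T$ apart. Consequently
$$
T\geq\frac{\pi\kappa\sqrt n}{66}
\Big(\frac{n^{3/4}}{16}-\frac{32}{\kappa^2}-1\Big)
\geq\frac\pi{66}\Big(\frac1{16}-\frac1{101}\Big)\kappa n^{5/4}
\geq\frac{\kappa n^{5/4}}{400},
$$
which completes the proof. \hfill$\square$

\section{Conclusion and perspectives}
\label{sec:conclusions}

Treating the inductors of a lossless Marx generator as design variables has
two consequences. Complete transfer becomes possible for every number of
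stages and every alternating sequence of harmonics, including
$1,\ldots,n+1$. Under fixed stray values, the least transfer time has order
$n^{5/4}$, against at least $n^2$ for equal stage inductors.

Several questions are left open. The bounds of Theorem~\ref{th:time} match in
$n$ for each fixed $\kappa$, but they match in $\kappa$ only when $\kappa$ is
bounded away from zero. We have not determined the optimal time when $\kappa$
decreases with $n$. The constants have not been optimized, so the theorem
describes a scaling law and does not quantify the gain for a generator with a
few stages. Finally, the degree argument does not count the designs with
given harmonics. The homotopy $G_\theta$ has a single, explicit starting
point, and it would be interesting to test it as a numerical design method.

\end{document}
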